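# On the Consistency of Empirically Thresholded Plug-in Classifiers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Narasimhan, Vaish and Agarwal (2014) on plug-in classifiers for non-decomposable performance measures. It says that tuning a threshold on an $L_1$-consistent class probability estimate is consistent for every continuous measure that is optimized by thresholding the true class probability. The original proof passes through four convergence lemmas, appeals to Vapnik–Chervonenkis (VC) theory, and assumes that the class probability has no atom at the optimal threshold. We give a short, self-contained proof whose only probabilistic estimates are Markov's inequality and the variance of a binomial. The proof needs no assumption on atoms, and does not require an optimal threshold to exist. The one remaining condition on the distribution is also necessary.

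## 1 Introduction

Performance measures such as the F-measure are nonlinear functions of a classifier's true positive rate (TPR) and true negative rate (TNR). A common way to optimize them is to estimate the class probability on one part of the data and tune a threshold on the rest. Narasimhan, Vaish and Agarwal [1, Theorem 1] proved that this method is consistent for a general class of continuous measures.

In this paper, we simplify the proof by means of two observations. First, the learned classifier may be compared with *any* thresholding of the estimate. If we compare it with a threshold slightly above the optimal one, a single use of Markov's inequality controls the estimation error, and atoms become harmless. Second, all the statistics used to tune the threshold are values of one empirical distribution function, that of the score plus the label. Its uniform deviation can be bounded by computing the area of a triangle. The performance measure itself then enters only in the last step (see Table 1).

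Table 1: Ingredients of the two proofs.

| Task | Proof in [1] | Proof given here |
|---|---|---|
| Error of the probability estimate | Convergence in distribution for each class (Lemma 2) | One use of Markov's inequality |
| Sampling error | Law of large numbers (Lemma 4) and cited VC bounds (Lemma 5) | One elementary lemma, proved in full |
| Continuity of the measure | Used in Lemmas 3, 4 and 5 | Used once |
| Optimal threshold | Must exist and must not be an atom | Neither is required |

**Related Work.** Consistency was shown earlier for the F-measure with known class probability [2], and for the arithmetic mean of TPR and TNR [3]. Koyejo et al. [4] treat linear-fractional measures under a no-atom condition like that of [1]. Kotłowski and Dembczyński [5] remove the condition for that family, using cost-sensitive regret bounds and VC theory. Other threshold estimators are analyzed in [6, 7], under density assumptions and for more restricted measures. The argument closest in form to ours is that of Singh and Khim [8, Lemmas 5–6 and Corollary 8], who also compare confusion matrices before applying the measure. They use a Lipschitz measure, a margin condition, the sup-norm error of the estimate and a VC bound, so their result does not give the theorem of [1].

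The devices we use have precedents. Shifting a threshold to avoid an atom is the offset technique of Rigollet and Vert [9] for density level sets; here the offset appears only in the analysis. Our Lemma 2 is a weak form of the Dvoretzky–Kiefer–Wolfowitz inequality [10]. Its proof combines the classical quantile transform with a special case of a standard comparison between the Kolmogorov and Wasserstein distances [11, Proposition 1.2], which we derive directly. The final comparison through the empirical maximizer is standard and is also used in [1]. Our contribution is to combine these devices into a shorter proof with weaker hypotheses. None of the cited results is assumed.

**Organization.** Section 2 fixes notation and recalls the original theorem. Section 3 contains the new proof, whose only lemma is proved in Appendix A.1. Section 4 draws consequences for specific measures and is not needed for the main result.

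## 2 Preliminaries

**Problem Setup.** Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $S$ consist of $n$ iid draws from $D$. Write $\eta(x)=\mathbf P(y=1\mid x)$ and $p=\mathbf P(y=1)$. We take $0<p<1$, as is required for TPR and TNR to be defined. All functions and selection rules are measurable, and $\|\cdot\|$ is the maximum norm on $\mathbb R^3$.

**Performance measures.** A function $\Psi:[0,1]^3\to\mathbb R_+$ assigns to a classifier $h:\mathcal X\to\{\pm1\}$ the value $\mathcal P[h]=\Psi(\mathrm{TPR}[h],\mathrm{TNR}[h],p)$. Equivalently, $\mathcal P[h]=\Phi(c[h])$, where
$$
c[h]=\big(\mathbf P(h(x)=1,\,y=1),\ \mathbf P(h(x)=-1,\,y=-1),\ \mathbf P(y=1)\big)
$$
and
$$
\Phi(a,b,q)=\Psi\Big(\frac aq,\ \frac b{1-q},\ q\Big).
$$

**$\Psi$-consistency.** Let $\mathcal P^*=\sup_h\mathcal P[h]$, the supremum being over all classifiers. An algorithm with output $\widehat h$ is $\Psi$-consistent if $\mathcal P^*-\mathcal P[\widehat h]\xrightarrow{P}0$ as $n\to\infty$.

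**Threshold Classifiers.** For $f:\mathcal X\to[0,1]$, let $h_{f,t}(x)=1$ if $f(x)>t$, and $h_{f,t}(x)=-1$ otherwise. Put $\mathcal T_f=\{h_{f,t}:t\in[0,1]\}$. Every $t>1$ gives the same classifier as $t=1$, so $h_{f,t}\in\mathcal T_f$ for all $t\ge0$.

**Plug-in Algorithm.** A class probability estimation (CPE) algorithm maps a sample to a function $\widehat\eta:\mathcal X\to[0,1]$. It is $L_1$-consistent for $D$ if $\mathbf E_x|\widehat\eta(x)-\eta(x)|\xrightarrow{P}0$ as the sample grows. The method studied in [1] is the following.

> **Algorithm 1** (with parameter $\alpha\in(0,1)$)
> 1. Let $S_1$ be the first $\lceil n\alpha\rceil$ examples of $S$, and $S_2$ the remaining $m$ examples.
> 2. Run the CPE algorithm on $S_1$ to obtain $\widehat\eta$.
> 3. Output any $\widehat h\in\mathcal T_{\widehat\eta}$ that maximizes $\widehat{\mathcal P}[h]=\Phi(\widehat c[h])$, where $\widehat c[h]$ is $c[h]$ computed under the empirical distribution of $S_2$.

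A maximizer exists because $\widehat c$ takes finitely many values. If $S_2$ does not contain both labels, any member of $\mathcal T_{\widehat\eta}$ may be returned. Both $|S_1|$ and $m$ tend to infinity with $n$.

**Result of Narasimhan et al. (2014).** Theorem 1 of [1] asserts that Algorithm 1 is $\Psi$-consistent when $\Psi$ is continuous, the CPE algorithm is $L_1$-consistent, and there is a $t^*\in(0,1)$ such that:

1. $\mathcal P[h_{\eta,t^*}]=\mathcal P^*$; and
2. the distribution functions of $\eta(x)$ given $y=1$ and given $y=-1$ are continuous at $t^*$ (their Assumption A).

**Meaning of continuity.** The formal statement in [1] says "continuous in each argument", while its proofs pass to the limit in several arguments at once. Joint continuity is therefore the hypothesis actually used, and it is what we mean by continuity. This reading is forced: Appendix B shows that the statement is false for functions that are only separately continuous.

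## 3 A Short Proof of $\Psi$-consistency

We keep only a weakened form of condition 1 above.

**Assumption T.** A distribution $D$ satisfies Assumption T for $\Psi$ if $\sup_{t\in[0,1]}\mathcal P[h_{\eta,t}]=\mathcal P^*$.

No weaker assumption can cover all $L_1$-consistent CPE algorithms. Indeed, with the one that always returns $\eta$, the output lies in $\mathcal T_\eta$, so consistency implies Assumption T. Since condition 1 implies Assumption T, the following result contains Theorem 1 of [1].

**Theorem 1 ($\Psi$-consistency of Algorithm 1).** Suppose that $\Psi$ is continuous on $[0,1]^2\times(0,1)$, that $D$ satisfies Assumption T for $\Psi$, and that the CPE algorithm is $L_1$-consistent for $D$. Then Algorithm 1 is $\Psi$-consistent.

The proof uses one lemma.

**Lemma 2 (Deviation of an empirical distribution function).** Let $F$ be any distribution function on $\mathbb R$, and let $\widehat F$ be the empirical distribution function of $m$ iid draws from $F$. Then
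$$
\mathbf E\Big[\sup_w|\widehat F(w)-F(w)|^2\Big]\le \frac1{\sqrt m}.
$$

*Proof of Theorem 1.* Fix $\epsilon>0$. By Assumption T, choose $t\in[0,1]$ such that $h=h_{\eta,t}$ satisfies $\mathcal P[h]\ge\mathcal P^*-\epsilon$.

*Step 1: some member of $\mathcal T_{\widehat\eta}$ is close to $h$.* Let
$$
\delta=\big(\mathbf E_x|\widehat\eta(x)-\eta(x)|\big)^{1/2},\qquad g=h_{\widehat\eta,\,t+\delta}\in\mathcal T_{\widehat\eta}.
$$
By Markov's inequality, $|\widehat\eta(x)-\eta(x)|\le\delta$ outside a set of probability at most $\delta$ (trivially so if $\delta=0$). Outside that set, $\eta(x)\le t$ forces $g(x)=-1$, and $\eta(x)>t+2\delta$ forces $g(x)=1$. Hence
$$
\|c[g]-c[h]\|\ \le\ \mathbf P_x\big(g(x)\ne h(x)\big)\ \le\ \delta+\mathbf P_x\big(t<\eta(x)\le t+2\delta\big)\ =:\ d. \tag{1}
$$
We have $\delta\xrightarrow{P}0$, and the intervals $(t,t+s]$ decrease to the empty set as $s\downarrow0$. Thus $d\xrightarrow{P}0$.

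*Step 2: $\widehat c$ is close to $c$ on all of $\mathcal T_{\widehat\eta}$.* Condition on $S_1$. Let $F$ be the distribution function of $\widehat\eta(x)+y$, let $\widehat F$ be its empirical version on $S_2$, and put $\Delta=\sup_w|\widehat F(w)-F(w)|$. The variable $\widehat\eta(x)+y$ lies in $[-1,0]$ when $y=-1$, and in $[1,2]$ when $y=1$. So for every $s\in[0,1]$,
$$
c[h_{\widehat\eta,s}]=\big(1-F(s+1),\ F(s-1),\ 1-F(0)\big).
$$
The same identity relates $\widehat c$ to $\widehat F$. Therefore
$$
\|\widehat c[\theta]-c[\theta]\|\le\Delta\qquad\text{for all }\theta\in\mathcal T_{\widehat\eta}. \tag{2}
$$
As $S_2$ is independent of $S_1$, Lemma 2 gives $\mathbf E[\Delta^2\mid S_1]\le m^{-1/2}$. Averaging over $S_1$ shows that $\Delta\xrightarrow{P}0$.

*Step 3: apply $\Phi$.* Let $r=\frac12\min(p,1-p)$. The function $\Phi$ is uniformly continuous on the compact set
$$
K=\{(a,b,q):\ 0\le a\le q,\ \ 0\le b\le1-q,\ \ |q-p|\le r\}.
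$$
That is, $\omega(s)=\sup\{|\Phi(k)-\Phi(k')|:k,k'\in K,\ \|k-k'\|\le s\}$ tends to $0$ as $s\downarrow0$. On the event $\Delta\le r$, whose probability tends to $1$, all the vectors $c[\cdot]$ and $\widehat c[\cdot]$ in (1) and (2) lie in $K$. On this event, the inequality $\widehat{\mathcal P}[g]\le\widehat{\mathcal P}[\widehat h]$ together with (1) and (2) gives
$$
\mathcal P^*-\mathcal P[\widehat h]\ \le\ \epsilon+\big(\mathcal P[h]-\widehat{\mathcal P}[g]\big)+\big(\widehat{\mathcal P}[\widehat h]-\mathcal P[\widehat h]\big)\ \le\ \epsilon+\omega(d+\Delta)+\omega(\Delta).
$$
The last two terms tend to $0$ in probability, and $\epsilon$ was arbitrary. $\square$

## 4 Consistency for AM, $F_\beta$, G-TP/PR and Monotonic Measures

The weaker hypothesis carries over to the applications in [1]. For a classifier $h$, put $a=\mathbf P(h(x)=1,y=1)$ and $Q=\mathbf P(h(x)=1)$. With the conventions of [1], the arithmetic mean of TPR and TNR, the $F_\beta$-measure, and the geometric mean of TPR and precision are
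$$
\mathrm{AM}=\frac12+\frac{a-pQ}{2p(1-p)},\qquad F_\beta=\frac{(1+\beta^2)a}{p+\beta^2Q},\qquad \text{G-TP/PR}=\frac a{\sqrt{pQ}},
$$
where the last is taken to be $0$ if $Q=0$. Optimality of thresholding for these measures is known in various forms [1–3, 5]. We record the form needed here.

**Lemma 3 (Sufficient conditions for Assumption T).** Assumption T holds in each of the following cases:

(a) the measure is AM, $F_\beta$ or G-TP/PR, and $D$ is arbitrary;

(b) $\Psi$ is continuous on $[0,1]^2\times(0,1)$ and nondecreasing in its first two arguments, and $\eta(x)$ has no atom in $(0,1)$.

**Theorem 4 (Consistency for specific measures).** In either case of Lemma 3, Algorithm 1 with an $L_1$-consistent CPE algorithm is $\Psi$-consistent.

*Proof.* By Theorem 1 and Lemma 3, it remains to check continuity of $\Psi(u,v,q)$ on $[0,1]^2\times(0,1)$ in case (a). For AM and $F_\beta$, it is a rational function with positive denominator. For G-TP/PR, the denominator vanishes only when $(u,v)=(0,1)$, and continuity there follows from $0\le\Psi(u,v,q)\le\sqrt u$. $\square$

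This gives Theorems 6, 8 and 10 of [1] without Assumption A, and Theorem 12 of [1] without assuming that an optimal threshold exists.

## 5 Conclusions

Consistency of the empirical plug-in method follows from a shifted threshold, a bound on one empirical distribution function, and uniform continuity. The proof also identifies the exact scope of the result. For a continuous measure, the method is consistent with every $L_1$-consistent estimator if and only if thresholds of the true class probability approach the optimal value.

## Appendix

## A Complete Proofs for Lemmas

### A.1 Complete proof for Lemma 2

*Proof.* Let $U_1,\dots,U_m$ be iid uniform on $(0,1)$, with empirical distribution function $G$. The quantile function $F^{-1}(u)=\min\{w:F(w)\ge u\}$ satisfies $F^{-1}(u)\le w\iff u\le F(w)$. We may therefore take the draws to be $F^{-1}(U_i)$, and then $\widehat F=G\circ F$.

Fix $w$ and put $u=F(w)$. Since $G$ is nondecreasing, every $v$ between $u$ and $G(u)$ satisfies $|G(u)-v|\le|G(v)-v|$. Integrating over these $v$ gives
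$$
\tfrac12\big(\widehat F(w)-F(w)\big)^2=\tfrac12\big(G(u)-u\big)^2\le\int_0^1|G(v)-v|\,dv.
$$
The right side does not depend on $w$. Its expectation is at most $1/(2\sqrt m)$, because $mG(v)$ is binomial with parameters $(m,v)$, and so $\mathbf E|G(v)-v|\le\sqrt{v(1-v)/m}$. $\square$

### A.2 Complete proof for Lemma 3

*Proof.* Fix a classifier $h$ with quantities $a,Q$ as in Section 4, and let $a_t,Q_t$ be those of $h_{\eta,t}$. We must show that $\sup_t\mathcal P[h_{\eta,t}]\ge\mathcal P[h]$. We use the usual Neyman–Pearson comparison:
$$
a_t-tQ_t=\mathbf E_x\big[(\eta(x)-t)_+\big]\ \ge\ \mathbf E_x\big[(\eta(x)-t)\mathbf 1(h(x)=1)\big]=a-tQ. \tag{3}
$$

(a) For AM, take $t=p$ in (3).

For $F_\beta$, let $\lambda=\mathcal P[h]\in[0,1]$ and $t=\lambda\beta^2/(1+\beta^2)$. Then (3) gives
$$
(1+\beta^2)a_t-\lambda\beta^2Q_t\ \ge\ (1+\beta^2)a-\lambda\beta^2Q=\lambda p,
$$
which says that $\mathcal P[h_{\eta,t}]\ge\lambda$.

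For G-TP/PR, there is nothing to prove if $a=0$. Otherwise take $t=a/(2Q)$. Then (3) gives $a_t\ge\frac a2(1+Q_t/Q)$. Hence $Q_t\ge a_t>0$ and, by the arithmetic–geometric mean inequality, $a_t/\sqrt{Q_t}\ge a/\sqrt Q$.

(b) The measure is nondecreasing in the true positive mass $a$ and nonincreasing in the false positive mass $Q-a$. The function $t\mapsto Q_t$ is continuous on $[0,1)$ and tends to $\pi=\mathbf P(\eta(x)=1)$ as $t\uparrow1$. There are three cases.

- If $Q\ge Q_0$, then $a_0=p\ge a$ and $Q_0-a_0\le Q-a$, so $t=0$ suffices.
- If $\pi<Q<Q_0$, choose $t$ with $Q_t=Q$. Then (3) gives $a_t\ge a$, and hence $Q_t-a_t\le Q-a$.
- If $Q\le\pi$, then $a_t\to\pi\ge a$ and $Q_t-a_t\to0$ as $t\uparrow1$. Continuity of $\Psi$ gives $\lim_{t\uparrow1}\mathcal P[h_{\eta,t}]\ge\mathcal P[h]$. $\square$

## B Example Where Separate Continuity Does Not Give Consistency

Define
$$
\Psi(u,v,q)=\frac{u\,|u-v|}{2-u-v}\quad\text{for }(u,v)\ne(1,1),\qquad\Psi(1,1,q)=1.
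$$
This function takes values in $[0,1]$, since $|u-v|\le(1-u)+(1-v)$. It is continuous wherever $(u,v)\ne(1,1)$. Moreover, $\Psi(u,1,q)=u$ and $\Psi(1,v,q)=1$, so it is separately continuous everywhere.

Let $x$ be uniform on $[-1,1]$, with $y=1$ exactly when $x>0$. Then $\eta$ takes only the values $0$ and $1$, and $h_{\eta,1/2}$ attains $\mathcal P^*=1$. Conditions 1 and 2 of Section 2 thus hold with $t^*=1/2$.

On a sample of size $k$, let the CPE algorithm return $\widehat\eta(x)=1-\eta(x)$ for $|x|\le1/k$, and $\widehat\eta(x)=\eta(x)$ elsewhere. Its $L_1$ error is $1/k$, so it is $L_1$-consistent. Every threshold $t<1$ gives $(\mathrm{TPR},\mathrm{TNR})=(1-1/k,\,1-1/k)$, and $t=1$ gives $(0,1)$. In both cases $\Psi=0$. Algorithm 1 therefore has regret $1$ for every $n$.

For measures that are nondecreasing in TPR and TNR, the two notions of continuity coincide, by a classical argument (cf. [12]). Given $(u,v,q)$ and $\epsilon>0$, separate continuity lets us choose $u'>u$ and then $v'>v$ with $\Psi(u',v',q)<\Psi(u,v,q)+\epsilon$, leaving unchanged any coordinate that equals $1$. Continuity in the third argument and monotonicity then give $\Psi<\Psi(u,v,q)+\epsilon$ on a neighborhood of $(u,v,q)$. The lower bound is symmetric. For such measures, Theorem 1 therefore holds under either reading of continuity.
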